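# A Short Proof of the Law of the Iterated Logarithm for $L_p$-Norms of Kernel Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng (2024) carried the law of the iterated logarithm (LIL) for $L_p$-norms over from the empirical distribution function to its kernel-smoothed version. The result applies to distribution functions with bounded second derivative, centered probability kernels with finite variance, and nonrandom bandwidths with $nh^4/\log\log n\to0$. We give an elementary proof of this extension under the same assumptions. The distance between the two estimators needs to be controlled only at the observations, and there Markov's inequality suffices. No Gaussian approximation or oscillation bound for the empirical process is used.

**Keywords:** kernel estimator; empirical distribution function; LIL; $L_p$-norm; leave-one-out

**MSC:** 60F15; 62G05

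## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with a common continuous cumulative distribution function (CDF) $F$, and let
$$F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x),\qquad x\in\mathbb R,$$
be the empirical CDF. For $n\ge3$ and $1\le p<\infty$, write
$$a_n=\sqrt{\frac{n}{2\log\log n}},\qquad \|g\|_p=\Big[\int|g|^p\,dF\Big]^{1/p},\qquad \|g\|_\infty=\sup_{x\in\mathbb R}|g(x)|.$$
The LIL of Smirnov (1944) [1] and Chung (1949) [2] reads
$$\limsup_{n\to\infty}a_n\|F_n-F\|_\infty=\frac12\quad\text{a.s.}\tag{1}$$
Finkelstein (1971) [3] found its analogue for $p=2$. Gajek, Kałuszka, and Lenic (1996) [4] then showed that, for every $1\le p<\infty$,
$$\limsup_{n\to\infty}a_n\|F_n-F\|_p=C(p)\quad\text{a.s.},\tag{2}$$
where
$$C(p)=\frac12\Big(\frac{p(p+2)}{\pi}\Big)^{1/2}\Big(\frac2{p+2}\Big)^{1/p}\frac{\Gamma(1/p+1/2)}{\Gamma(1/p)}.\tag{3}$$

Given a probability density $k$ and a bandwidth $h=h_n>0$, the kernel estimator of $F$, studied by Nadaraya (1964) [5] and Yamato (1973) [6], is
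$$\hat F(x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-X_i}{h}\Big),\qquad G(x)=\int_{-\infty}^xk(u)\,du.$$
Under various conditions on $F$, $k$ and $h$, this estimator is known to behave like $F_n$. Winter (1979) [7] established the Chung–Smirnov property for it, and Fernholz (1991) [8] gave conditions for $\sqrt n\|\hat F-F_n\|_\infty\to0$ a.s. Giné and Nickl (2009) [9] derived an exponential bound for this distance from Talagrand's inequality. Mason and Swanepoel (2013) [10] used empirical process theory to obtain limit laws that are uniform in the bandwidth.

Cheng (2024) [11] proved that (2) holds with $\hat F$ in place of $F_n$, under the assumptions recalled in Section 2. The difficulty lies in showing that $a_n\|\hat F-F_n\|_\infty\to0$ a.s. In [11], the random part of $\hat F-F_n$ is written as an average of increments of the empirical process, and the kernel is truncated. The tails are handled by (1). The central part is handled by strong approximation with a Kiefer process and by the modulus of continuity of that process. One could instead control the increments by the functional LIL of [3] or by the oscillation theorem of Stute (1982) [12], but this again leaves the work to a substantial theorem.

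The purpose of this note is to prove Cheng's result without estimating these increments. Between observations, $\hat F-F_n$ is monotone, so it is enough to bound it at the observations. Conditionally on one observation, the value there is an average of independent bounded terms with small variance, up to an error of $1/n$. Taylor's formula, Markov's inequality and the Borel–Cantelli lemma then complete the comparison. As in [11], the unsmoothed law (2) is taken as known. It enters only in the final triangle inequality.

The ingredients are familiar. The reduction to sample points is the usual way of computing a Kolmogorov–Smirnov statistic. Hjort and Walker [13] record it for $\hat F-F_n$ in order to compute a bandwidth, and they also expand the pointwise mean and variance of this difference. The exponential moment estimate is the classical one of Bernstein and Chernoff. What we add is the observation that leaving one observation out joins these facts into a complete proof.

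Section 2 lists the assumptions and results, and Section 3 contains the proofs.

## 2. Assumptions and the Main Results

We use the conditions of [11] on the kernel and on the distribution. Bandwidths are nonrandom throughout.

**Assumption 1.** *The kernel satisfies*
$$k\ge0,\qquad\int k(u)\,du=1,\qquad\int uk(u)\,du=0,\qquad\int u^2k(u)\,du<\infty.$$

**Assumption 2.** *The CDF $F$ is twice differentiable on $\mathbb R$, and $M:=\|F''\|_\infty<\infty$.*

The limit laws also require
$$nh^4/\log\log n\to0.\tag{4}$$
The additional condition $h^{3/2}\log\log n\to0$ stated in [11] follows from (4).

The first theorem compares the two estimators. Its second assertion is Theorem 1 of [11].

**Theorem 1.** *Under Assumptions 1 and 2, for every sequence of positive bandwidths,*
$$\|\hat F-F_n\|_\infty=O\big(h^2+n^{-2/3}\log n\big)\quad\text{a.s.}\tag{5}$$
*In particular, if (4) holds, then*
$$a_n\|\hat F-F_n\|_\infty\to0\quad\text{a.s.}\tag{6}$$

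One consequence is the smoothed form of (1); see [7,11].

**Corollary 1.** *Under Assumptions 1 and 2 and condition (4),*
$$\limsup_{n\to\infty}a_n\|\hat F-F\|_\infty=\frac12\quad\text{a.s.}$$

Another is the main theorem of [11].

**Theorem 2.** *Under Assumptions 1 and 2 and condition (4), for every $1\le p<\infty$,*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\Big[\int_{-\infty}^\infty|\hat F(x)-F(x)|^p\,dF(x)\Big]^{1/p}=C(p)\quad\text{a.s.},$$
*with $C(p)$ given by (3). In particular, the limit superior is $\sqrt3/6$ for $p=1$ and $1/\pi$ for $p=2$.*

## 3. Proof

Put
$$Y_i(x)=G\Big(\frac{x-X_i}{h}\Big)-I(X_i\le x)=\int\big[I(X_i\le x-hu)-I(X_i\le x)\big]k(u)\,du.$$
Then $|Y_i|\le1$ and $n(\hat F-F_n)=\sum_{i=1}^nY_i$.

**Proof of Theorem 1.** *(i) Reduction to the observations.* Since $F$ is continuous, the observations are a.s. distinct. On each of the $n+1$ open intervals into which they cut the line, $F_n$ is constant, so $\hat F-F_n$ is nondecreasing. This difference is also right-continuous and vanishes at $\pm\infty$. Hence $\|\hat F-F_n\|_\infty$ is the absolute value of one of its one-sided limits at some $X_j$. Each $Y_i$ with $i\ne j$ is continuous at $X_j$, and $|Y_j|\le1$. Therefore,
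$$n\|\hat F-F_n\|_\infty\le1+\max_{j\le n}|S_j|,\qquad\text{where } S_j=\sum_{i\le n,\ i\ne j}Y_i(X_j).\tag{7}$$

*(ii) One summand.* By Taylor's formula,
$$|F(x+t)-F(x)-tF'(x)|\le Mt^2/2.$$
Taking $t=1$ shows that $0\le F'\le1+M$. Let $A=(1+M)\int(1+u^2)k(u)\,du$. Since $\int uk(u)\,du=0$, for every fixed $x$ we have
$$|EY_i(x)|=\Big|\int\big[F(x-hu)-F(x)+huF'(x)\big]k(u)\,du\Big|\le Ah^2,$$
$$EY_i(x)^2\le E|Y_i(x)|\le\int|F(x-hu)-F(x)|\,k(u)\,du\le Ah.$$
Set $\lambda=n^{-1/3}$ and $b=A(h^2+\lambda h)$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives
$$Ee^{\pm\lambda Y_i(x)}\le1+\lambda b\le e^{\lambda b}\qquad\text{for every }x.\tag{8}$$

*(iii) Markov's inequality.* Given $X_j=x$, the variable $S_j$ is a sum of $n-1$ independent copies of $Y_1(x)$. Thus (8) yields $Ee^{\pm\lambda S_j}\le e^{n\lambda b}$. Applying Markov's inequality to each of the $2n$ variables $e^{\pm\lambda S_j}$, we obtain
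$$P\Big(\max_{j\le n}|S_j|>nb+\frac{3\log n}{\lambda}\Big)\le2n\cdot n^{-3}=\frac2{n^2}.$$
By the Borel–Cantelli lemma and (7), almost surely, for all large $n$,
$$\|\hat F-F_n\|_\infty\le\frac1n+A\big(h^2+hn^{-1/3}\big)+3n^{-2/3}\log n.$$
Since $hn^{-1/3}\le h^2+n^{-2/3}$, this proves (5). Finally, $a_nn^{-2/3}\log n\to0$, and (4) says that $a_nh^2\to0$. Hence (6) follows. □

**Proof of Corollary 1 and Theorem 2.** Since $dF$ is a probability measure, the triangle inequality and (6) give, for $1\le p\le\infty$,
$$\Big|a_n\|\hat F-F\|_p-a_n\|F_n-F\|_p\Big|\le a_n\|\hat F-F_n\|_\infty\to0\quad\text{a.s.}$$
Corollary 1 now follows from (1), and Theorem 2 from (2). □
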